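# Nonlocal Gradients, Tilted: Quasiconvexity and the Rigidity of Ellipsoidal Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlocal hyperelasticity replaces the deformation gradient by a weighted average of finite differences. For radial weights this average is itself a gradient, and quasiconvexity is known to characterize weak lower semicontinuity. We solve the characterization problem for fractional kernels with an arbitrary even angular profile. Each profile tilts Fourier modes by a homeomorphism of projective space, and lower semicontinuity is equivalent to quasiconvexity along the tilted modes. When domain and target have dimension at least three, this condition agrees with quasiconvexity exactly for ellipsoidal profiles. For every other profile, neither condition implies the other. The same dichotomy holds in the plane for maps with at least seven components. Quadratic integrands cannot detect the tilt, so planar polyconvex elasticity has minimizers for every profile. In three dimensions, every non-ellipsoidal profile admits a periodic displacement whose nonlocal Jacobian is a constant other than one. As a result, all Ogden-type energies with a singular volumetric term lose lower semicontinuity, and a coercive polyconvex problem can have no minimizer.

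## 1 Introduction

Peridynamic correspondence models (Silling et al., 2007) and fractional variational problems (Shieh & Spector, 2015) measure deformation without differentiating. Given an even measure $\mu$ of interactions, they assign to $u:\mathbb R^n\to\mathbb R^N$ a nonlocal gradient and an energy,

$$
Du(x)=\int\big(u(x+z)-u(x)\big)\otimes z\,\mu(dz),\qquad \mathcal E_f(u)=\int_\Omega f(Du)\,dx. \tag{1}
$$

The direct method produces minimizers when $\mathcal E_f$ is coercive and weakly lower semicontinuous. For the classical gradient, lower semicontinuity is characterized by quasiconvexity (Morrey, 1952). Polyconvexity, meaning convexity in the minors, is the sufficient condition used in elasticity (Ball, 1977).

Both results extend to the Riesz fractional gradient and its finite-horizon versions (Bellido et al., 2020; 2024a; Kreisbeck & Schönberger, 2022; Cueto et al., 2023). Those kernels are radial, and radiality gives the representation $Du=\nabla(Q*u)$ on which the characterization rests. Direction-dependent kernels also occur, for example in the fractional gradient of Meerschaert et al. (2006) and in coordinatewise fractional mechanics (Sumelka, 2014). They generally have no such representation, and to our knowledge the lower semicontinuity problem for them has remained open. Three questions arise: *(i) which integrands give lower semicontinuous energies, (ii) for which kernels are these the quasiconvex ones, and (iii) what becomes of polyconvex elasticity?*

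Our starting point comes from zeroth-order optimization. Kaya & Hashemi (2026) study the mean update $\mathbb E[Zf(x+\sigma Z)]/\sigma$ of an evolution strategy, which is an operator of the form (1). They observe that it tilts each Fourier mode toward the gradient of the characteristic function of $Z$. The update is therefore always conservative only for spherical laws, although it is exact on quadratics. We apply this mode-by-mode comparison to energies. Failure of conservativity turns out to be insufficient to change the theory. The deciding property is whether the tilt preserves *linear relations among frequencies*, and this singles out ellipsoids.

**Contributions.**

- We characterize weak lower semicontinuity for every nondegenerate even angular profile, including singular ones.
- For $n,N\ge3$, and for $n=2$, $N\ge7$, we classify the resulting convexity conditions. Two of them coincide if the tilts differ by a projective map, and are otherwise incomparable. In particular, quasiconvexity is necessary, or sufficient, only for ellipsoidal profiles.
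- We extend planar polyconvex existence theory to every profile, and show that its three-dimensional counterpart fails for every non-ellipsoidal one.

**Related work.** General radial kernels are treated by Bellido et al. (2024b) and Cueto et al. (2025). Engl et al. (2026) obtain anisotropic horizons by averaging the classical gradient against a rescaled radial kernel, so their operator is curl-free by construction. Half-ball kernels have been studied for linear problems (Lee & Du, 2020; Han & Tian, 2023). Our counterexamples build on the three-wave construction of Šverák (1992). Appendix A identifies the other borrowed ideas.

## 2 The anisotropic nonlocal gradient

Fix $n\ge2$, $0<s<1$, and $1<p<\infty$. A *profile* is a finite, even, nonnegative measure $\alpha$ on $S^{n-1}$ whose support spans $\mathbb R^n$. In polar coordinates $z=r\omega$, set

$$
\mu_\alpha(dz)=r^{-2-s}\,dr\,\alpha(d\omega).
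$$

We take $\mu=\chi\mu_\alpha$ in (1). The cutoff $\chi$ is Borel, bounded, even, and nonnegative, with $\chi(z)=1+O(|z|)$ at the origin. When $\chi\equiv1$ we write $D_\alpha$ for the operator. The uniform profile then gives a multiple of the Riesz fractional gradient.

The action on Fourier modes is governed by

$$
\psi_\alpha(\xi)=\int(1-\cos\xi\cdot z)\,\mu_\alpha(dz)=c_s\int|\xi\cdot\omega|^{1+s}\,\alpha(d\omega),\qquad m_\alpha=\nabla\psi_\alpha, \tag{2}
$$

where $c_s>0$. Here $e^{-\psi_\alpha}$ is the characteristic function of a symmetric stable law. We call $\alpha$ *ellipsoidal* if $\psi_\alpha(\xi)=(\xi\cdot S\xi)^{(1+s)/2}$ for a symmetric positive definite $S$. By uniqueness of Lévy measures, this means that $\mu_\alpha(dz)=|Bz|^{-n-1-s}dz$ for an invertible $B$.

Write $[\xi]\in\mathbb P^{n-1}$ for the line through $\xi\neq0$. A map of $\mathbb P^{n-1}$ is *projective* if it is induced by an invertible matrix.

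**Proposition 2.1 (The tilt map).** *For $a\in\mathbb C^N$ and $\xi\in\mathbb R^n$,*

$$
D_\alpha\big(ae^{i\xi\cdot x}\big)=i\,a\otimes m_\alpha(\xi)\,e^{i\xi\cdot x}. \tag{3}
$$

*The map $\gamma_\alpha[\xi]=[m_\alpha(\xi)]$ is a homeomorphism of $\mathbb P^{n-1}$. It is projective if and only if $\alpha$ is ellipsoidal.*

Appendix B.1 contains the proof. Each mode still has a rank-one amplitude, but its row direction is $m_\alpha(\xi)$ instead of $\xi$.

To pose the variational problem, let $U\subset\Omega$ be nonempty bounded open sets. Let $X_0$ be the completion of $C_c^\infty(U;\mathbb R^N)$ in the norm $\|u\|_{L^p(\mathbb R^n)}+\|Du\|_{L^p(\mathbb R^n)}$. For $u_0\in C_c^\infty(\mathbb R^n;\mathbb R^N)$, the admissible class is $\mathcal A=u_0+X_0$. Lower semicontinuity is always understood sequentially. Let $\mathcal F_p$ consist of the continuous $f:\mathbb R^{N\times n}\to\mathbb R$ with $0\le f(F)\le C(1+|F|^p)$ for some $C$, where $|\cdot|$ is the Frobenius norm.

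Put $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, denote mean values by $\langle\cdot\rangle$, and define

$$
\mathcal V_\alpha=\{D_\alpha w:\ w\in C^1(\mathbb T^n;\mathbb R^N)\}.
$$

A continuous $f$ is *$\alpha$-quasiconvex* if

$$
f(F)\le\langle f(F+V)\rangle\qquad\text{for all }F\in\mathbb R^{N\times n},\ V\in\mathcal V_\alpha. \tag{4}
$$

Replacing $D_\alpha$ by $\nabla$ gives the periodic formulation of classical quasiconvexity. We write $\mathcal Q_\alpha$ and $\mathcal Q$ for the $\alpha$-quasiconvex and the quasiconvex members of $\mathcal F_p$.

**Theorem 2.2 (Lower semicontinuity).** *For $f\in\mathcal F_p$, the energy $\mathcal E_f$ is weakly lower semicontinuous on $\mathcal A$ if and only if $f\in\mathcal Q_\alpha$.*

The answer is thus independent of the cutoff, the domains, and the boundary data. The proof, in Appendix B.3, requires no regularity of $\alpha$.

## 3 When does anisotropy change the theory?

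Theorem 2.2 leaves open the possibility that (4) is quasiconvexity in disguise, as it is for radial kernels. At second order the two conditions do agree. The mean of a quadratic form couples only the frequencies $\xi$ and $-\xi$, and these are tilted to the same line.

**Proposition 3.1 (Exactness on quadratic integrands).** *The following hold for every profile.*

1. *A quadratic form is $\alpha$-quasiconvex if and only if it is rank-one convex.*
2. *If $p>2$, $u_k\rightharpoonup u$ in $\mathcal A$, and $M$ is a $2\times2$ minor, then $M(Du_k)\rightharpoonup M(Du)$ in $L^{p/2}(\Omega)$.*
3. *Let $n=N=2$, $p>2$, and $U+\operatorname{supp}\chi\subset\Omega$. Suppose $W(F)=P(F,\det F)\ge c|F|^p-C$, where $c>0$ and $P$ is convex and lower semicontinuous with values in $[0,\infty]$. Then $\mathcal E_W$ attains its minimum on $\mathcal A$.*

Cubic terms couple three frequencies, and here the tilt becomes visible. Let $n=N\ge3$, take independent $\xi_1,\xi_2$, and put $\xi_3=\xi_1+\xi_2$. Suppose the tilted vectors $b_j=m_\alpha(\xi_j)$ are independent. Choose $a_j\in\mathbb R^n$ with $b_i\cdot a_j=1$ for $j\equiv i+1\pmod 3$ and $b_i\cdot a_j=0$ otherwise. Set

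$$
t_j=\cos(\xi_j\cdot x),\qquad V_1=\sum_{j=1}^3t_j\,a_j\otimes b_j=D_\alpha\sum_{j=1}^3a_j\sin(\xi_j\cdot x).
$$

The identity $\det(I+AB)=\det(I+BA)$ reduces the determinant to that of a cyclic $3\times3$ matrix, and gives

$$
\det(I+\lambda V_1)=1+\lambda^3t_1t_2t_3,\qquad\langle t_1t_2t_3\rangle=\tfrac14. \tag{5}
$$

For a classical gradient the mean determinant would equal one.

For example, the coordinate profile $\alpha=\sum_j(\delta_{e_j}+\delta_{-e_j})$ has $m_\alpha(\xi)$ proportional to $(\operatorname{sgn}\xi_j\,|\xi_j|^s)_j$. It tilts the coplanar frequencies $(1,1,0)$, $(0,1,1)$, $(1,2,1)$ to $(1,1,0)$, $(0,1,1)$, $(1,2^s,1)$, whose determinant is $2-2^s\ne0$.

This calculation does not use the fractional singularity. It also decides when the Jacobian has its classical mean for an arbitrary finite-horizon kernel.

**Proposition 3.2 (Universal volume identity).** *Let $n=N\ge3$. Let $\mu$ be any even nonnegative measure on $\mathbb R^n\setminus\{0\}$ with bounded support for which $\Sigma=\int z\otimes z\,d\mu$ is finite and positive definite. Then $\langle\det(I+Dw)\rangle=1$ for all real trigonometric polynomials $w$, with arbitrary frequencies, if and only if the image of $\mu$ under $\Sigma^{-1/2}$ is rotation invariant.*

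The determinant gives only one direction of a comparison with quasiconvexity, and it gives nothing in the plane. Our main theorem compares any two profiles in both directions. The two operators may have different orders $s$.

**Theorem 3.3 (Rigidity of the convexity condition).** *Let $p\ge2$. Assume $n,N\ge3$, or $n=2$ and $N\ge7$. For profiles $\alpha,\beta$, the following are equivalent:*

1. $\mathcal Q_\alpha\subset\mathcal Q_\beta$;
2. $\mathcal Q_\alpha=\mathcal Q_\beta$;
3. *$\gamma_\alpha^{-1}\circ\gamma_\beta$ is projective.*

For $n\ge3$, a nonprojective map breaks the coplanarity of some triple $\xi_1,\xi_2,\xi_1+\xi_2$. In the plane all triples of distinct directions are projectively equivalent, so we add the frequency $\xi_1-\xi_2$ and use the cross-ratio. A blow-up argument shows that four waves with the corresponding phase relations cannot be approximated once that cross-ratio changes.

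**Corollary 3.4 (The ellipsoidal dichotomy).** *Assume the hypotheses of Theorem 3.3.*

1. *If $\alpha$ is ellipsoidal and $f\in\mathcal F_p$, then $\mathcal E_f$ is weakly lower semicontinuous if and only if $f$ is quasiconvex.*
2. *Otherwise, some quasiconvex $f\in\mathcal F_p$ gives an energy that is not weakly lower semicontinuous, and some non-quasiconvex $f\in\mathcal F_p$ gives one that is. If $n,N,p\ge3$, the first integrand can be chosen polyconvex.*

Appendix C proves the results of this section. The second alternative applies however close the profile is to an ellipsoidal one.

## 4 The elastic cost of anisotropy

We next show that the failure reaches the stored energies used in practice. Throughout this section, $n=N\ge3$ and $\alpha$ is not ellipsoidal.

In (5), the gain in mean volume comes with fluctuations of the same order. A small longitudinal correction removes the fluctuations and leaves the gain.

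**Theorem 4.1 (Uniform volume change by a periodic displacement).** *There are $\delta,C>0$ such that, whenever $|J-1|<\delta$, some $V\in\mathcal V_\alpha$ satisfies*

$$
\det(I+V(x))=J\quad\text{for every }x,\qquad\|V\|_\infty\le C|J-1|^{1/3}.
$$

Rescaling makes the displacement arbitrarily small without changing $J$. A compressed body can therefore recover volume, as measured by the nonlocal Jacobian, with vanishing motion.

Assume from now on that $\chi$ has compact support. Then $D(Ax)=A\Sigma$ with $\Sigma=\int z\otimes z\,d\mu$ positive definite, so for each $\tau$ we can choose $u_0$ with $Du_0=\tau I$ on $\Omega$. Consider

$$
W(F)=W_0(F)+h(\det F)\quad\text{if }\det F>0,\qquad W(F)=+\infty\quad\text{otherwise}. \tag{6}
$$

Here $W_0\ge0$ is locally Lipschitz on $\mathbb R^{n\times n}$. The function $h:(0,\infty)\to\mathbb R$ is continuous and bounded below, with $h(t)\to\infty$ as $t\to0$. This class contains the polyconvex compressible neo-Hookean, Mooney–Rivlin, and Ogden energies with such a volumetric term.

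**Theorem 4.2 (Loss of lower semicontinuity).** *For every $W$ of the form (6), there are arbitrarily small $\tau>0$ with the following property. If $Du_0=\tau I$ on $\Omega$, there is a sequence $u_k\rightharpoonup u_0$ in $\mathcal A$ such that*

$$
\lim_{k\to\infty}\mathcal E_W(u_k)<\mathcal E_W(u_0).
$$

*The values of $Du_k$ on $\Omega$ remain in a fixed compact subset of $\{\det>0\}$.*

Minimizers can exist without lower semicontinuity, so nonexistence requires a separate example.

**Proposition 4.3 (A minimizer can disappear).** *There are boundary data $u_0$ and $d>0$ such that, for the polyconvex, isotropic, frame-indifferent energy*

$$
W(F)=(|F|-2\sqrt n)_+^p+\Big(\frac d{\det F}-1\Big)_+,
$$

*extended by $+\infty$ to $\det F\le0$, the functional $\mathcal E_W(u)+\int_U|u-u_0|^p$ has no minimizer on $\mathcal A$.*

This holds for every $p$ and every $U\subset\Omega$. In particular it holds when $p>n$ and $U+\operatorname{supp}\chi\subset\Omega$, where the problem is coercive and of the kind solved by the radial theory. The three proofs are in Appendix D.

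## 5 Conclusion

Lower semicontinuity for an anisotropic fractional gradient is determined by the way its kernel tilts Fourier modes. Quadratic quantities are unaffected, which preserves planar polyconvex elasticity. In three-dimensional elasticity, the classical convexity conditions remain valid exactly for ellipsoidal profiles.

The lower semicontinuity results assume an even kernel with a power singularity. Theorem 2.2 covers all $n\ge2$, $N\geq1$, and $p>1$. The comparison in Theorem 3.3 does not decide $p<2$, $N=2$, or $n=2$ with $3\le N\le6$. For $n=N=2$, a member of $\mathcal Q_\alpha\setminus\mathcal Q$ would be rank-one convex without being quasiconvex, so that case is tied to Morrey's planar problem.

### AI use statement

This paper was written by an AI system. No proof relies on numerical computation.

## A Additional related work

The relation between tilted modes and spherical symmetry is taken from Kaya & Hashemi (2026). An earlier form, phrased through conditional expectations, is due to Eaton (1986). The appearance of ellipsoids from dimension three onward has classical counterparts in the theorem of Blaschke (1916) on planar shadow boundaries and in the work of Hardin (1982) on linear regression.

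Condition (4) is modeled on $\mathcal A$-quasiconvexity (Fonseca & Müller, 1999). Our symbol may be only Hölder continuous, so we prove Theorem 2.2 directly, following the cutoff argument of Marcellini (1985). Proposition 3.1 adapts the quadratic theory of Murat (1978) and Tartar (1979).

Šverák (1992) introduced the use of three resonant waves with a penalized cubic integrand. Müller (2000) used that example to show that quasiconvexity is not invariant under transposition, so it was already known that a convexity condition of this kind need not be determined by its rank-one directions. The role of resonance in triple products is developed by Joly et al. (1995). Theorem 3.3 adds an exact classification, including the planar case, where triples carry no information. The correction in Theorem 4.1 inverts a divergence to prescribe a Jacobian, as in Dacorogna & Moser (1990).

## B Operator theory and lower semicontinuity

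### B.1 Proof of Proposition 2.1

*Proof.* Since $\int\min(|z|,|z|^2)\,d\mu_\alpha<\infty$, we may differentiate (2) under the integral. This gives $m_\alpha(\xi)=\int z\sin(\xi\cdot z)\,d\mu_\alpha$. Evenness gives $\int z(\cos\xi\cdot z-1)\,d\mu_\alpha=0$, and (3) follows.

The support of $\alpha$ spans $\mathbb R^n$ and $1+s>1$. Hence $\psi_\alpha$ is $C^1$, strictly convex, and superlinear, and $m_\alpha$ is a continuous bijection of $\mathbb R^n$. Moreover,

$$
m_\alpha(t\xi)=\operatorname{sgn}(t)|t|^sm_\alpha(\xi),\qquad\xi\cdot m_\alpha(\xi)=(1+s)\psi_\alpha(\xi). \tag{7}
$$

Thus $\gamma_\alpha$ is a well-defined continuous bijection of the compact space $\mathbb P^{n-1}$, and so a homeomorphism.

For an ellipsoidal profile, $m_\alpha(\xi)$ is parallel to $S\xi$. Conversely, suppose that $m_\alpha(\xi)$ is always parallel to $L\xi$, with $L$ invertible. By (7), $\xi\cdot L\xi\neq0$ for $\xi\ne0$. After changing the sign of $L$, write $L=S+A$ with $S$ symmetric positive definite and $A$ antisymmetric. Then (7) gives

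$$
\nabla\log\frac{\psi_\alpha(\xi)}{(\xi\cdot S\xi)^{(1+s)/2}}=(1+s)\frac{A\xi}{\xi\cdot S\xi}.
$$

Integrate around $\xi(t)=e\cos t+e'\sin t$, where $e,e'$ are orthonormal. The left side integrates to zero, while $\dot\xi\cdot A\xi=e'\cdot Ae$ is constant. Hence $A=0$, and $\psi_\alpha$ is a constant multiple of $(\xi\cdot S\xi)^{(1+s)/2}$. ∎

### B.2 Oscillation and compactness

Let $u$ be $C^1$ with $u$ and $\nabla u$ bounded, let $\varphi$ be bounded and Lipschitz, and let $1\le q\le\infty$. Minkowski's inequality gives

$$
\|Du\|_q\le C(\|u\|_q+\|\nabla u\|_q),\qquad
\|Du-D_\alpha u\|_q\le C\|u\|_q,\qquad
\|D(\varphi u)-\varphi Du\|_q\le C_\varphi\|u\|_q. \tag{8}
$$

The second estimate uses $\int|z||1-\chi|\,d\mu_\alpha<\infty$. In the third, the difference equals $\int(\varphi(x+z)-\varphi(x))\,u(x+z)\otimes z\,d\mu$.

The symbol of $D$ is $im^\chi$, where $m^\chi(\xi)=\int z\sin(\xi\cdot z)\,d\mu$ is real and odd, and $m^\chi-m_\alpha$ is bounded. In particular $D$ is antisymmetric on test functions, and hence closable. Thus $X_0$ is a reflexive space of $L^p$ functions vanishing outside $U$. By (8), it contains $C_c^1(U;\mathbb R^N)$.

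Every $V\in\mathcal V_\alpha$ is continuous and satisfies

$$
\widehat V(0)=0,\qquad\widehat V(\xi)\in\mathbb C^N\otimes m_\alpha(\xi)\quad(\xi\in\mathbb Z^n\setminus\{0\}). \tag{9}
$$

Conversely, by (3), every real trigonometric polynomial satisfying (9) belongs to $\mathcal V_\alpha$. Fejér means preserve (9), so trigonometric polynomials suffice in (4).

**Lemma B.1 (Oscillations).** *Let $w\in C^1$ be periodic with respect to any full-rank lattice, and put $V=D_\alpha w$. Let $\varphi$ be smooth and either compactly supported or periodic. Then $w_k(x)=k^{-s}\varphi(x)w(kx)$ satisfies*

$$
Dw_k-\varphi\,V(k\,\cdot)\to0\quad\text{uniformly}.
$$

*If $\varphi\in C_c^\infty(U)$, then also $w_k\rightharpoonup0$ in $X_0$.*

*Proof.* Scaling gives $D_\alpha(k^{-s}w(k\,\cdot))=V(k\,\cdot)$, so the first claim follows from (8) with $q=\infty$. At distance at least one from $\operatorname{supp}\varphi$, we have $|Dw_k(x)|\le\int_{|z|\ge1}|w_k(x+z)||z|\,d\mu$. For compactly supported $\varphi$, this bound has $L^p$ norm $O(k^{-s})$. Thus $w_k$ is bounded in $X_0$ and tends to zero in $L^p$, which proves the second claim. ∎

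We use this lemma together with periodic averaging: $\int_\Omega G(x,kx)\,dx\to\int_\Omega\langle G(x,\cdot)\rangle\,dx$ whenever $G$ is continuous on $\overline\Omega\times\mathbb R^n$ and periodic in its second variable.

**Lemma B.2 (Compactness).** *The embedding $X_0\to L^p$ is compact, and $\|v\|_p\le C\|Dv\|_p$ for $v\in X_0$.*

*Proof.* Let $\rho_t$ have Fourier transform $e^{-t\psi_\alpha}$. Split $\psi_\alpha=\psi_0+\psi_1$ according to $|z|\le1$ and $|z|>1$ in (2). The function $\psi_1$ is bounded, and $e^{-\psi_1}$ is the transform of a compound Poisson law. The function $\psi_0$ is smooth, has derivatives of polynomial growth, and satisfies $\psi_0\ge c|\xi|^{1+s}-C$. Hence $e^{-\psi_0}$ is a Schwartz function, and $\rho_1\in W^{1,1}$. By scaling, $\|\nabla\rho_t\|_1=Ct^{-1/(1+s)}$.

For a test function $v$, Fourier transformation and (7) give

$$
\partial_t(\rho_t*v)=\frac1{1+s}\sum_j\partial_j\rho_t*\big((D_\alpha v)e_j\big).
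$$

Therefore $\|v-\rho_t*v\|_p\le Ct^{s/(1+s)}\|v\|_{X_0}$, and this extends to $X_0$ by density. By Rellich's theorem, $v\mapsto(\rho_t*v)|_U$ is compact into $L^p(U)$. The embedding is a norm limit of these operators, so it is compact.

If the inequality failed, compactness would give $v\in X_0$ with $\|v\|_p=1$ and $Dv=0$. Every mollification of $v$ is then a test function annihilated by $D$. Its Fourier transform is entire and vanishes for large real $\xi$, where $m^\chi\ne0$. Hence $v=0$, a contradiction. ∎

### B.3 Proof of Theorem 2.2

*Proof.* **Necessity.** Fix $F$ and $x_0\in U$, and choose $0\le\eta\in C_c^\infty(U)$ with $\eta(x_0)=1$. For $v(x)=\eta(x)A(x-x_0)$,

$$
Dv(x_0)=A\int\eta(x_0+z)\,z\otimes z\,\mu(dz).
$$

The integral is positive definite, so we can choose $A$ such that $u=u_0+v$ has $Du(x_0)=F$. Lower semicontinuity along $u+w_k$, with $w_k$ from Lemma B.1, gives

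$$
\int_\Omega f(Du)\,dx\le\int_\Omega\big\langle f(Du(x)+\varphi(x)V)\big\rangle\,dx.
$$

Let $\varphi\ge0$ increase to the indicator of a small ball centered at $x_0$, and cancel the contribution outside the ball. Divide by its volume and shrink it. Since $Du$ is continuous, (4) follows. This argument applies to every period lattice.

**Sufficiency, step 1: continuity.** Let $\xi\in\mathbb Z^n\setminus\{0\}$ and $a\in\mathbb R^N$, and let $g$ be a real mean-zero trigonometric polynomial on $\mathbb T$. By (7), the field $g(\xi\cdot x)\,a\otimes m_\alpha(\xi)$ satisfies (9). Applying (4) to the Fejér means of two-valued functions shows that $f$ is convex along $a\otimes m_\alpha(\xi)$. These directions are dense in the rank-one cone, so $f$ is rank-one convex.

A separately convex function of $p$-growth satisfies

$$
|f(F)-f(G)|\le C(1+|F|^{p-1}+|G|^{p-1})|F-G| \tag{10}
$$

(Dacorogna, 2008). Hence $G\mapsto\int_Ef(G)$ is Lipschitz on bounded subsets of $L^p(E)$ for every bounded measurable $E$.

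**Step 2: one cube.** Suppose $v_k$ are test functions with $\|v_k\|_p\to0$ and with $G_k=Dv_k$ bounded in $L^p$. For each open axis-parallel cube $Q$, we claim that

$$
\liminf_k\int_Qf(F+G_k)\ge|Q|f(F). \tag{11}
$$

Pass to a subsequence that attains the lower limit and along which $|G_k|^pdx$ converges weakly-$*$ to a finite measure $\nu$. Take an open cube $Q'\Subset Q$ and $\varphi\in C_c^\infty(Q;[0,1])$ equal to one on $Q'$. Let $y_k$ be the $Q$-periodic extension of $\varphi v_k$.

For $x\in Q$, the functions $y_k$ and $\varphi v_k$ agree at $x+z$ whenever $|z|<d_0:=\operatorname{dist}(\operatorname{supp}\varphi,\partial Q)$. Hence

$$
\|D_\alpha y_k-D_\alpha(\varphi v_k)\|_{L^p(Q)}\le2\|v_k\|_p\int_{|z|\ge d_0}|z|\,d\mu_\alpha\to0.
$$

By (8), $D_\alpha y_k-\varphi G_k\to0$ in $L^p(Q)$. After scaling, (4) applies to $Q$-periodic fields. Using (10) and $f\ge0$, we obtain

$$
|Q|f(F)\le\liminf_k\int_Qf(F+\varphi G_k)\le\lim_k\int_Qf(F+G_k)+C_F\big(|Q\setminus Q'|+\nu(Q\setminus Q')\big).
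$$

Letting $Q'$ increase to $Q$ proves (11).

**Step 3: a general limit.** Let $u_k\rightharpoonup u$ in $\mathcal A$. Lemma B.2 gives $v_k=u_k-u\to0$ in $L^p$. By density and (10), we may assume $v_k\in C_c^\infty(U)$.

Choose finitely many disjoint cubes $Q_j\subset\Omega$ and $H=\sum_jF_j1_{Q_j}$ such that $\|H-Du\|_{L^p(\Omega)}<\varepsilon$ and $|\Omega\setminus\bigcup_jQ_j|<\varepsilon$. Then (10), (11), and $f\ge0$ give

$$
\liminf_k\mathcal E_f(u_k)\ge\sum_j|Q_j|f(F_j)-C\varepsilon\ge\mathcal E_f(u)-C'\varepsilon,
$$

with constants independent of $\varepsilon\in(0,1)$. ∎

## C Proofs of the comparison results

### C.1 Proof of Proposition 3.1

*Proof.* For a quadratic form $q$ and $V\in\mathcal V_\alpha$, Parseval's identity gives

$$
\langle q(F+V)\rangle=q(F)+\sum_{\xi\ne0}\big(q(\operatorname{Re}\widehat V(\xi))+q(\operatorname{Im}\widehat V(\xi))\big).
$$

By (9), each matrix in the sum has rank at most one. Thus rank-one convexity implies (4). The converse was shown in step 1 of Appendix B.3, whose first paragraph uses only continuity of $f$.

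For the second claim, put $v_k=u_k-u$. By density we may take $v_k\in C_c^\infty(U)$, and Lemma B.2 gives $v_k\to0$ in $L^2$. Since $m^\chi$ is real and $M$ vanishes on rank-one matrices, Plancherel's identity gives $\int_{\mathbb R^n}M(D(\varphi v_k))=0$ for every test function $\varphi$. By (8) with $q=2$, it follows that $\int\varphi^2M(Dv_k)\to0$.

Polarizing in $\varphi$ shows that $M(Dv_k)\to0$ in distributions. The sequence is bounded in $L^{p/2}$, so it converges weakly there. The remaining term in $M(Du+Dv_k)-M(Du)$ is bilinear in $Du$ and $Dv_k$, and also tends weakly to zero.

Under the hypotheses of the third claim, $Dv$ vanishes outside $\Omega$ for $v\in X_0$. If the infimum is finite, the lower bound on $W$ and Lemma B.2 make a minimizing sequence bounded. Along a subsequence, $(Du_k,\det Du_k)$ converges weakly to $(Du,\det Du)$ for some $u\in\mathcal A$. Convexity and lower semicontinuity of $P\geq0$ show that $u$ is a minimizer. If the infimum is infinite, there is nothing to prove. ∎

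### C.2 Proof of Proposition 3.2

*Proof.* Put $\psi(\xi)=\int(1-\cos\xi\cdot z)\,d\mu$ and $m=\nabla\psi$. The function $\psi$ is entire, and (3) holds for $D$ with symbol $m$.

If the image of $\mu$ under $\Sigma^{-1/2}$ is rotation invariant, then $m(\xi)=\lambda(\xi)\Sigma\xi$ with $\lambda$ real and even. Thus $Dw=(\nabla\widetilde w)\Sigma$ for a real trigonometric polynomial $\widetilde w$. It follows that $\det(I+Dw)=\det(I+\nabla(\Sigma\widetilde w))$, which has mean one by the divergence structure of classical minors.

Conversely, suppose the mean is always one. By (5) and continuity,

$$
m(\xi)\wedge m(\eta)\wedge m(\xi+\eta)=0\qquad\text{for all }\xi,\eta.
$$

Replacing $\mu$ by its image under an invertible $A$ replaces $m(\xi)$ by $Am(A^\top\xi)$ and preserves this relation. We may therefore assume $\Sigma=\nabla^2\psi(0)=I$. Substitute $\varepsilon\eta$ for $\eta$, subtract $m(\xi)$ from the last factor, and divide by $\varepsilon^2$. In the limit,

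$$
\nabla\psi(\xi)\wedge\eta\wedge\nabla^2\psi(\xi)\eta=0.
$$

Near the origin, the small positive level sets of $\psi$ are smooth closed convex hypersurfaces. The identity says that each of their tangent vectors is a principal direction. A closed connected totally umbilic hypersurface in $\mathbb R^n$, $n\ge3$, is a sphere. Since $\psi$ is even, these spheres are centered at zero.

Thus $\psi$ is radial near zero, and everywhere by analyticity. Uniqueness of Lévy measures makes $\mu$ rotation invariant. ∎

### C.3 Three lemmas

**Lemma C.1 (A broken resonance).** *Let $\Theta$ be a nonprojective homeomorphism of $\mathbb P^{n-1}$. There are independent $\xi_1,\xi_2\in\mathbb Z^n$ such that, with $\xi_3=\xi_1+\xi_2$, $\xi_4=\xi_1-\xi_2$, and suitable representatives $[\zeta_j]=\Theta[\xi_j]$:*

- *if $n\ge3$, the vectors $\zeta_1,\zeta_2,\zeta_3$ are independent;*
- *if $n=2$, then $\zeta_3=\zeta_1+\zeta_2$ and $\zeta_4=\zeta_1-\kappa\zeta_2$ with $\kappa\ne1$.*

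*Proof.* We use two classical theorems (Berger, 1987). A bijection of a real projective space of dimension at least two that maps lines onto lines is projective. By von Staudt's theorem, so is a bijection of the real projective line that preserves harmonic quadruples.

Any three distinct collinear points can be written as $[\xi_1],[\xi_2],[\xi_1+\xi_2]$, and the fourth harmonic point is then $[\xi_1-\xi_2]$. Suppose no real pair has the asserted property. For $n\ge3$, $\Theta$ then maps each line into a line. It maps it onto that line, because a circle does not embed in a proper subset of a circle. For $n=2$, $\Theta$ preserves harmonic quadruples. In both cases $\Theta$ is projective, a contradiction.

The asserted property is open in $(\xi_1,\xi_2)$ and invariant under common scaling. It therefore holds for an integer pair. ∎

**Lemma C.2 (Envelopes).** *Let $g\ge0$ with $g^{1/p}$ Lipschitz, and put $\bar g(F)=\inf_{V\in\mathcal V_\alpha}\langle g(F+V)\rangle$. Then $\bar g\le g$ and $\bar g\in\mathcal Q_\alpha$.*

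*Proof.* Taking $V=0$ gives $\bar g\le g$. Minkowski's inequality shows that $\bar g^{1/p}$ is Lipschitz, so $\bar g\in\mathcal F_p$.

Fix $F$, $V\in\mathcal V_\alpha$, and $\varepsilon>0$. By continuity and compactness, we can partition $\mathbb T^n$, up to a null set, into finitely many open cubes $Q_j$ and choose $V_j=D_\alpha w_j\in\mathcal V_\alpha$ with

$$
\langle g(F+V(x)+V_j(\cdot))\rangle<\bar g(F+V(x))+\varepsilon\qquad(x\in Q_j).
$$

For $\varphi_j\in C_c^\infty(Q_j;[0,1])$ and a positive integer $k$, the field $V+D_\alpha\sum_jk^{-s}\varphi_jw_j(k\,\cdot)$ belongs to $\mathcal V_\alpha$. Use it in the definition of $\bar g(F)$. Let $k\to\infty$ by Lemma B.1 with $\chi\equiv1$, and then let $\varphi_j$ increase to $1_{Q_j}$. This gives $\bar g(F)\le\langle\bar g(F+V)\rangle+\varepsilon$. ∎

**Lemma C.3 (Concentration of frequencies).** *Let $b\ne0$ be parallel to $m_\alpha(\zeta)$, with $\zeta\neq0$. Let $R_k$ be a row of a field in $\mathcal V_\alpha$, and suppose $\|R_k-t_kb\|_{L^2(\mathbb T^n)}\to0$ for scalar functions $t_k$. Then $\langle t_k\rangle\to0$, and*

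$$
\sum_{\xi\notin\Gamma}|\widehat t_k(\xi)|^2\to0
$$

*for every open symmetric cone $\Gamma\subset\mathbb R^n\setminus\{0\}$ containing $\zeta$.*

*Proof.* By (9), $\widehat R_k(0)=0$, and for $\xi\ne0$,

$$
|\widehat R_k(\xi)-\widehat t_k(\xi)b|\ge|\widehat t_k(\xi)|\operatorname{dist}(b,\mathbb Rm_\alpha(\xi)).
$$

Since $\gamma_\alpha$ is a homeomorphism, the distance is bounded below outside $\Gamma$. Parseval's identity finishes the proof. ∎

### C.4 Proof of Theorem 3.3

*Proof.* Clearly 2 implies 1.

**3 implies 2.** Suppose $m_\beta(\xi)$ is always parallel to $m_\alpha(L\xi)$, with $L$ invertible. Let $f\in\mathcal Q_\alpha$, and let $V\in\mathcal V_\beta$ be a trigonometric polynomial. By (3) and (9), $V(L^\top x)=D_\alpha w(x)$ for a real trigonometric polynomial $w$ with period lattice $2\pi L^{-\top}\mathbb Z^n$.

Theorem 2.2 makes the energy associated with $D_\alpha$ and $f$ lower semicontinuous. The necessity argument, applied to this lattice, gives $f(F)\le\langle f(F+V)\rangle$. Hence $f\in\mathcal Q_\beta$. The reverse inclusion follows by symmetry.

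**1 implies 3.** Assume $\mathcal Q_\alpha\subset\mathcal Q_\beta$, and suppose that $\Theta=\gamma_\alpha^{-1}\circ\gamma_\beta$ is not projective. Take $\xi_j,\zeta_j$ from Lemma C.1 and put $b_j=m_\beta(\xi_j)$. Then $b_j$ is parallel to $m_\alpha(\zeta_j)$.

For $\theta=(\theta_1,\theta_2)\in\mathbb T^2$, write $\theta_3=\theta_1+\theta_2$ and $\theta_4=\theta_1-\theta_2$. Let $T(\theta)\in\mathbb R^{N\times n}$ have the following rows, with any remaining rows zero:

- for $n\ge3$, the three rows $\cos\theta_j\,b_j$, $j\le3$;
- for $n=2$, the seven rows $\cos\theta_j\,b_j$, $j\le4$, and $\sin\theta_j\,b_j$, $j\le3$.

Define

$$
c(\theta)=1-\cos\theta_1\cos\theta_2\cos\theta_3,\qquad g_k(F)=\min_\theta\big\{c(\theta)+k|F-T(\theta)|^p\big\}.
$$

Since $c\ge0$, the function $g_k^{1/p}$ is Lipschitz. Lemma C.2 gives $\bar g_k\in\mathcal Q_\alpha\subset\mathcal Q_\beta$. The field $V^*(x)=T(\xi_1\cdot x,\xi_2\cdot x)$ belongs to $\mathcal V_\beta$, so

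$$
\bar g_k(0)\le\langle\bar g_k(V^*)\rangle\le\langle g_k(V^*)\rangle\le\tfrac34.
$$

Choose $V_k\in\mathcal V_\alpha$ nearly attaining $\bar g_k(0)$. By uniform continuity, choose a piecewise constant $\theta^k:\mathbb T^n\to\mathbb T^2$ nearly attaining the minimum in $g_k(V_k)$. Since $p\ge2$, we obtain

$$
\langle c(\theta^k)\rangle\le\tfrac78,\qquad\|V_k-T(\theta^k)\|_{L^2}\to0. \tag{12}
$$

Lemma C.3 now applies to each of the listed rows. We show that (12) is impossible.

**The case $n\ge3$.** Put $t_j^k=\cos\theta_j^k$. Choose open symmetric cones $\Gamma_j\ni\zeta_j$ so narrow that any three vectors, one from each cone, are independent. Let $P_j$ be a Fourier multiplier with an even, $0$-homogeneous symbol that is smooth away from the origin. Choose the symbol to vanish outside $\Gamma_j$ and at the origin, and to equal one near $\zeta_j$. Such multipliers are bounded on $L^4(\mathbb T^n)$ (Stein & Weiss, 1971, Chapter VII).

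No three frequencies from the respective cones sum to zero. By approximation in $L^4$ with trigonometric polynomials,

$$
\langle(P_1t_1^k)(P_2t_2^k)(P_3t_3^k)\rangle=0.
$$

Lemma C.3 gives $\|t_j^k-P_jt_j^k\|_2\to0$. Replace one factor at a time and use Hölder's inequality with exponents $2,4,4$. This yields $\langle t_1^kt_2^kt_3^k\rangle\to0$, so $\langle c(\theta^k)\rangle\to1$, contradicting (12).

**The case $n=2$.** Put $v_j^k=e^{i\theta_j^k}$ for $j\le3$ and $v_4^k=\cos\theta_4^k$. These functions satisfy

$$
v_3=v_1v_2,\qquad v_1=v_3\bar v_2,\qquad v_2=v_3\bar v_1,\qquad v_4=\operatorname{Re}(v_1\bar v_2). \tag{13}
$$

Define mean-zero periodic fields by $\widehat E_j^k(\xi)=(\zeta_j^\perp\cdot\xi)\,|\xi|^{-2}\,\widehat v_j^k(\xi)\,\xi$. Then

$$
\zeta_j^\perp\cdot\nabla v_j^k=\operatorname{div}E_j^k. \tag{14}
$$

The symbol defining $E_j^k$ is bounded, and it is arbitrarily small on narrow cones around $\zeta_j$. Since $|v_j^k|\le1$, Lemma C.3 shows that $e_k=\sum_j|E_j^k|^2$ has mean tending to zero. It also gives $\langle v_1^k\rangle\to0$.

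We now select a scale at which $v_1^k$ has only partly averaged out. By the weak-type maximal inequality for periodic functions, there is a Lebesgue point $x_k$ of $v_1^k$ with

$$
\sup_{r>0}\ \operatorname*{avg}_{B(x_k,r)}e_k\le C\langle e_k\rangle. \tag{15}
$$

The modulus of the average of $v_1^k$ over $B(x_k,r)$ is continuous in $r$. It tends to one as $r\to0$ and to $|\langle v_1^k\rangle|$ as $r\to\infty$. For large $k$ it therefore equals $1/2$ at some radius $r_k$.

Compose all the functions with $x\mapsto x_k+r_kx$, keeping the same notation. Equations (13) and (14) are preserved, and (15) gives $E_j^k\to0$ in $L^2_{\mathrm{loc}}(\mathbb R^2)$. Along a subsequence, $v_j^k$ converges weakly-$*$ in $L^\infty(\mathbb R^2)$ to a function $\ell_j$, and

$$
\zeta_j^\perp\cdot\nabla\ell_j=0,\qquad\Big|\operatorname*{avg}_{B(0,1)}\ell_1\Big|=\tfrac12. \tag{16}
$$

The div–curl lemma (Murat, 1978; Tartar, 1979) states that the scalar product of two weakly convergent $L^2_{\mathrm{loc}}$ fields converges in distributions to the product of the limits, provided the divergence of one and the curl of the other are precompact in $H^{-1}_{\mathrm{loc}}$. For distinct $i,j\le3$, apply it to the real and imaginary parts of $v_i^k\zeta_i^\perp$ and $v_j^k\zeta_j$. Its hypotheses follow from (14), and $\zeta_i^\perp\cdot\zeta_j\ne0$. Hence the limits $\ell_j$ also satisfy (13).

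Use the coordinates $y_1=\zeta_1\cdot x$ and $y_2=\zeta_2\cdot x$. By (16), the functions $\ell_1,\ell_2,\ell_3,\ell_4$ depend only on $y_1$, $y_2$, $y_1+y_2$, and $y_1-\kappa y_2$, respectively. From (13),

$$
\ell_1=\ell_1|\ell_2|^2,\qquad\ell_2=\ell_2|\ell_1|^2.
$$

Since $\ell_1\not\equiv0$, Fubini's theorem gives $|\ell_2|=1$ and then $|\ell_1|=1$ almost everywhere.

The product $\ell_1\ell_2=\ell_3$ depends only on $y_1+y_2$, so $\ell_1'\otimes\ell_2=\ell_1\otimes\ell_2'$ in distributions. Testing in one variable shows that $\ell_1'=i\sigma\ell_1$ and $\ell_2'=i\sigma\ell_2$ with a common constant $\sigma$. It is real because the moduli equal one. Therefore

$$
\ell_4=\cos\big(\sigma(y_1-y_2)+\sigma_0\big)
$$

for some real $\sigma_0$. This function is annihilated by $\kappa\partial_{y_1}+\partial_{y_2}$. As $\kappa\ne1$, we must have $\sigma=0$. Thus $\ell_1$ is a constant of modulus one, contradicting (16). ∎

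### C.5 Proof of Corollary 3.4

*Proof.* For the uniform profile $\beta$, the map $\gamma_\beta$ is the identity. By (9), the trigonometric polynomials in $\mathcal V_\beta$ are exactly the gradients of periodic trigonometric polynomials. Hence $\mathcal Q_\beta=\mathcal Q$.

Apply Theorem 3.3 to $(\alpha,\beta)$ and to $(\beta,\alpha)$. By Proposition 2.1, $\mathcal Q_\alpha=\mathcal Q$ if $\alpha$ is ellipsoidal, and neither class contains the other if it is not. Theorem 2.2 converts this into the statements about energies.

For the polyconvex example, apply Lemma C.1 to $\gamma_\alpha$. Let $V\in\mathcal V_\alpha$ have rows $t_jm_\alpha(\xi_j)$ for $j\le3$, where $t_j=\cos(\xi_j\cdot x)$, and all other rows zero. The three vectors $m_\alpha(\xi_j)$ are independent, so some multiple $M$ of a $3\times3$ minor satisfies $M(V)=t_1t_2t_3$. The polyconvex function $f=(1-M)_+$ lies in $\mathcal F_p$ for $p\ge3$, and $\langle f(V)\rangle=3/4<f(0)$. ∎

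## D Proofs for elastic energies

### D.1 Proof of Theorem 4.1

*Proof.* By Proposition 2.1 and Lemma C.1, there is $V_1\in\mathcal V_\alpha$ satisfying (5). Let $\mathbb W$ be the Banach algebra of real functions on $\mathbb T^n$ with finite norm $\|g\|=\sum_\xi(1+|\xi|)|\widehat g(\xi)|$. Let $\mathbb W_0$ be its mean-zero subspace. For $g\in\mathbb W_0$, define

$$
\mathcal Rg=\sum_{\xi\ne0}\widehat g(\xi)\,\frac{m_\alpha(\xi)\otimes m_\alpha(\xi)}{|m_\alpha(\xi)|^2}\,e^{i\xi\cdot x}.
$$

This is a bounded map into $\mathbb W^{n\times n}$, and $\operatorname{tr}\mathcal Rg=g$. Moreover $\mathcal Rg=D_\alpha w$, where $\widehat w=-i\widehat g\,m_\alpha/|m_\alpha|^2$. The function $w$ is real and $C^1$, because $m_\alpha$ is odd and $|m_\alpha|$ is bounded below on $\mathbb Z^n\setminus\{0\}$. Thus $\mathcal Rg\in\mathcal V_\alpha$.

The map $\Delta(\lambda,g)=\det(I+\lambda V_1+\mathcal Rg)$ is a continuous polynomial from $\mathbb R\times\mathbb W_0$ to $\mathbb W$. By (5), near the origin it satisfies

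$$
\Delta(\lambda,g)=1+\lambda^3t_1t_2t_3+g+O\big((|\lambda|+\|g\|)\|g\|\big). \tag{17}
$$

The derivative of $\Delta-\langle\Delta\rangle$ with respect to $g$ at the origin is therefore the identity on $\mathbb W_0$. The implicit function theorem gives a continuous curve $g(\lambda)$, with $g(0)=0$, along which $\Delta$ is a constant $J(\lambda)$.

The mean-zero part of (17) gives $\|g(\lambda)\|=O(|\lambda|^3)$. Its mean then gives

$$
J(\lambda)=1+\tfrac14\lambda^3+O(\lambda^4).
$$

By the intermediate value theorem, every $J$ near one is attained with $|\lambda|\le C|J-1|^{1/3}$. Take $V=\lambda V_1+\mathcal Rg(\lambda)$. ∎

For the remaining proofs, fix $J>1$ and $V=D_\alpha w\in\mathcal V_\alpha$ with $\det(I+V)\equiv J$ and $\|V\|_\infty\le1/2$.

### D.2 Proof of Theorem 4.2

*Proof.* We first show that

$$
\langle W(\tau(I+V))\rangle<W(\tau I) \tag{18}
$$

for arbitrarily small $\tau>0$. Otherwise there is $\tau_0>0$ such that, by the Lipschitz bound on $W_0$ near zero,

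$$
h(\tau^n)\le h(J\tau^n)+C\tau\qquad(0<\tau\le\tau_0).
$$

For $\tau_j=J^{-j/n}\tau_0$, this reads $h(\tau_j^n)\le h(\tau_{j-1}^n)+C\tau_j$. Since $\sum_j\tau_j<\infty$, the sequence $h(\tau_j^n)$ is bounded above. This contradicts the blow-up of $h$.

Fix $\tau$ satisfying (18) and $\varphi\in C_c^\infty(U;[0,1])$. Put $u_k=u_0+\tau k^{-s}\varphi\,w(k\,\cdot)$. By Lemma B.1, $u_k\rightharpoonup u_0$ and

$$
Du_k=\tau\big(I+\varphi V(k\,\cdot)\big)+o(1)\quad\text{uniformly on }\Omega.
$$

After discarding finitely many $k$, these matrices lie in a compact subset of $\{\det>0\}$, where $W$ is continuous. Hence

$$
\mathcal E_W(u_k)\to\int_\Omega\big\langle W\big(\tau(I+\varphi(x)V)\big)\big\rangle\,dx.
$$

As $\varphi$ increases to $1_U$, the right side tends to $|\Omega\setminus U|W(\tau I)+|U|\langle W(\tau(I+V))\rangle$. By (18), this is less than $\mathcal E_W(u_0)$. A suitable fixed $\varphi$ therefore gives the required sequence. ∎

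### D.3 Proof of Proposition 4.3

*Proof.* We first construct data whose smallest Jacobian occurs only inside $U$. Let $b$ be a unit vector parallel to $m_\alpha(e_1)$, and choose a trigonometric polynomial $w_0$ with $D_\alpha w_0=\cos(x_1)\,b\otimes b$. Fix $0<\varepsilon<\min(1/4,1-1/J)$ and $\varphi_0\in C_c^\infty(U;[0,1])$ equal to one on some ball. On a ball containing $\overline\Omega+\operatorname{supp}\chi$, set

$$
u_0(x)=\Sigma^{-1}x+\varepsilon l^{-s}\varphi_0(x)w_0(lx),
$$

and extend it smoothly with compact support. By Lemma B.1, as $l\to\infty$,

$$
Du_0=I+\varepsilon\varphi_0\cos(lx_1)\,b\otimes b+o(1)\quad\text{uniformly on }\overline\Omega.
$$

Thus $\min_{\overline\Omega}\det Du_0\to1-\varepsilon$, while $d:=\min_{\overline\Omega\setminus U}\det Du_0\to1$. Fix $l$ so large that $|Du_0-I|\le1/4$ on $\overline\Omega$ and

$$
d/J\le\min_{\overline\Omega}\det Du_0<d. \tag{19}
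$$

With this value of $d$ in the definition of $W$, we have $\mathcal E_W(u_0)>0$.

For $\varphi\in C_c^\infty(U;[0,1])$, put $u_k=u_0+k^{-s}\varphi\,(Du_0)\,w(k\,\cdot)$. The matrix $Du_0$ is smooth, so Lemma B.1 applies entrywise and gives

$$
Du_k=Du_0\,\big(I+\varphi V(k\,\cdot)\big)+o(1),\qquad u_k\to u_0,
$$

both uniformly on $\Omega$.

The matrices $Du_0(x)(I+\varphi(x)V(y))$ lie in a compact subset of $\{\det>0\}$ that is independent of $\varphi$. Their norms are at most $\frac54(\sqrt n+\frac12)<2\sqrt n$. Their determinants are at least $d$ on $\Omega\setminus U$, and by (19) also wherever $\varphi=1$. So $W$ vanishes on these matrices at all such points, and the limiting value of the functional is at most $C|U\cap\{\varphi<1\}|$. This can be made arbitrarily small, and the infimum is zero.

A minimizer would make both nonnegative terms vanish. The second forces $u=u_0$, whereas $\mathcal E_W(u_0)>0$. ∎
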